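# Ideal adaptation over neighbourhoods of arbitrary shape for robust and quantile regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For robust and quantile regression in the plane, an oracle is considered which chooses at every design point the best neighbourhood for a local M-estimator, with no restriction on its shape. The size of a neighbourhood is the smallest number of observations that it connects to the point within a half-plane. For every design and every image, the mean of the oracle's bias–variance bound is attained up to a constant and one logarithmic factor, which cannot be removed. The errors need not have moments. The proof rests on a deterministic theorem: any field of neighbourhoods can be replaced by a single triangulation at the loss of a constant factor. In three dimensions the oracle may be consistent while no estimator is, even if it uses only symmetric convex neighbourhoods.

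*Mathematics Subject Classification.* Primary 62G08; secondary 62G35, 62H35, 52C45.

## 1 Introduction

Suppose that a grey-scale image is observed in the form
$$Y_i=g(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
with independent errors, a set $\mathcal X=\{x_1,\dots,x_n\}$ of distinct points in the plane and an arbitrary function $g:\mathbb R^2\to[0,1]$. The errors are centred with respect to a convex contrast $\rho$, so that $g$ may be a mean, a median, a quantile or a Huber location. The loss is $\|f-g\|_n^2=n^{-1}\sum_i(f(x_i)-g(x_i))^2$.

A local M-estimator of $g(x)$ minimises $\sum_{x_i\in U}\rho(Y_i-\mu)$ over $\mu$, where $U$ is a neighbourhood of $x$. Its error is bounded by the variation
$$V(x,U):=\sup_{y\in U}|g(y)-g(x)|$$
plus a stochastic term of order $\sigma|U|^{-1/2}$. Here $|U|$ counts the design points in $U$ and $\sigma$ is the noise level. Reiß, Rozenholc and Cuenod (2009) balance these two terms, up to a logarithm, over a given nested family of neighbourhoods. In their application to CT scans they also let the data determine the shape of the neighbourhoods, but their risk bound makes no comparison between shapes. We ask whether one can do as well as an oracle that chooses the shape freely at every pixel.

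To count $U$ as a neighbourhood of $x$, we only require that it extend from $x$ to all sides.

**Definition 1.1.** Let $x\in\mathcal X$ and let $U\ni x$ be any compact set. The *depth* of $x$ in $U$ is
$$N(x,U):=\min_H\#\{y\in\mathcal X:\ y\text{ can be joined to }x\text{ by a path in }U\cap H\}\ge1,$$
where $H$ runs over the closed half-planes with $x\in\partial H$. For a *field* $\mathcal U=(U_x)_{x\in\mathcal X}$ of such sets put
$$b(\mathcal U):=\frac1n\sum_{x\in\mathcal X}V(x,U_x)^2,\qquad v(\mathcal U):=\frac1n\sum_{x\in\mathcal X}\frac1{N(x,U_x)}.$$
The *ideal risk* is $R(g):=\inf_{\mathcal U}\{b(\mathcal U)+\sigma^2v(\mathcal U)\}$.

The sets $U_x$ need not be related to each other, so the infimum is taken separately at every point.

**Example 1.2.** Let $\mathcal X$ be the *regular grid*, formed by the centres of the $n=m^2$ pixels of $[0,1]^2$. If $U\subset[0,1]^2$ is star-shaped and symmetric about $x$, then $N(x,U)\ge|U|/2$. Ellipses and rectangles of every orientation and eccentricity therefore enter $R(g)$ with their usual variance, up to a factor two. So do all symmetric stars, of which there are exponentially many. Definition 1.1 also admits curved and branched sets and sets with holes.

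Our main result, Theorem 3.4, gives an estimator which, for a fixed error law, satisfies
$$\mathbb E\|\hat g-g\|_n^2\le C\inf_{\mathcal U}\Big\{b(\mathcal U)+\sigma^2v(\mathcal U)\log\frac e{v(\mathcal U)}\Big\}\tag{1}$$
for all $n$, all designs and all $g$. A free choice of shape thus costs one logarithm, as does the pointwise choice of a bandwidth on the line.

The programme of ideal spatial adaptation is due to Donoho and Johnstone (1994). Variable bandwidths are treated by Lepski, Mammen and Spokoiny (1997), and recent univariate bounds for quantiles are given by Ghoshal and Chatterjee (2026). Kerkyacharian, Lepski and Picard (2001) select among axis-parallel bandwidths, and Chichignoud and Lederer (2014) do so for robust estimators. Goldenshluger and Lepski (2008) admit general parametric families of linear kernels, including rotations. Their bias term, however, involves smoothing by all other kernels of the family and is not governed by $g$ on one neighbourhood alone.

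Shape-adaptive filters were proposed by Polzehl and Spokoiny (2003) and by Foi, Katkovnik and Egiazarian (2007). The available theory concerns specific image classes, as in Arias-Castro, Salmon and Willett (2012), or compares with the best global partition, as in Donoho (1999). Blanchard, Fermanian and Marienwald (2024) allow arbitrary sets of neighbours, with a remainder that is small only for high-dimensional responses. To our knowledge, (1) is new even for Gaussian noise and symmetric convex neighbourhoods. The estimators below are of familiar types. The new ingredient is Theorem 3.3, which turns $n$ unrelated neighbourhoods into one partition.

Section 2 explains the form of the result and defines the estimators. Section 3 proves the geometric theorem and the risk bounds. Section 4 derives rates, shows that the logarithm is necessary and verifies the assumption on the errors. Section 5 shows that (1) has no analogue for volume data. One longer construction is deferred to Section 6. We write $\lesssim$ for an inequality up to a numerical constant.

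## 2 The procedure

### 2.1 Main ideas

Two examples on the regular grid, with standard normal errors, explain why the problem is posed as above.

First, the risk has to be averaged. Take a central pixel $x$. Let $g=1$ on the horizontal line through $x$ and $g=0$ elsewhere, but leave $g(x)\in\{0,1\}$ free. Either the row or the column through $x$ has variation zero and depth of order $\sqrt n$. Yet only one observation carries information about $g(x)$.

Second, neither the half-planes nor the paths can be dropped from Definition 1.1. Colour the rows of pixels periodically white, free, black, free, where each free pixel is black or white at will. Away from the border every pixel touches a full row of its own colour. Counting all points of a connected neighbourhood would give $b=0$ and $v\lesssim n^{-1/2}$. The same holds if points in half-planes are counted without requiring paths. But half of the pixels are free, so no estimator is consistent.

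Both requirements together impose a rigid structure, which we uncover in three steps.

1. We select a small set of design points, the *anchors*. From every $x$ and within every half-plane at $x$, some anchor can be reached along a path on which $g$ stays close to $g(x)$.
2. We pull the level lines of $g$ tight around the anchors. A line whose level is far from $g(x)$ never passes over $x$, because $x$ is held in all directions.
3. The tightened lines are polygons with corners at anchors, and they do not cross. However many levels there are, they fit into one triangulation of the anchors.

It therefore suffices to select among triangulations.

### 2.2 The algorithm

The contrast is scaled so that the following condition holds. Section 4.2 verifies it for quantile, Huber and mean regression.

**Assumption 2.1.** There are $\sigma>0$ and $A\ge1$ such that for all $i$ and all $u,w\in[-1,1]$
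$$\mathbb E\exp\{\rho(\varepsilon_i-u)-\rho(\varepsilon_i-w)\}\le\exp\{(Au^2-w^2)/\sigma^2\}.$$

Let $e_1,e_2,e_3$ be unit vectors at mutual angles $2\pi/3$. Consider the $4n$ points $x$ and $x+\eta e_j$, where $x\in\mathcal X$ and $j\le3$. The orientation of a triple of them is the sign of a polynomial in $\eta$. Fix $\eta_0>0$ so small that for $0<\eta\le\eta_0$ the points are distinct and all these signs are constant. Put $\mathcal X^*:=\{x+\eta_0e_j\}$.

A *mesh of size $k$* is a triangulation of $k$ points of $\mathcal X^*$ whose convex hull contains $\mathcal X$. It has fewer than $2k$ triangles, which we take to be closed. Each design point lies in one or two of them and is assigned to one by a fixed rule.

For $3\le k\le3n$ let $q_k:=\lceil\sigma^{-1}\sqrt{n/k}\,\rceil$. Let $\mathcal F_k$ consist of the functions on $\mathcal X$ that are constant on the triangles of some mesh of size $k$, with values in $\{0,1/q_k,\dots,1\}$. Omitting empty classes, define
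$$(\hat k,\hat g)\in\operatorname*{argmin}_{k,\ f\in\mathcal F_k}\Big\{\sum_i\rho(Y_i-f(x_i))+\operatorname{pen}(k)\Big\},\qquad\operatorname{pen}(k):=k+\log|\mathcal F_k|.$$
Thus $\hat g$ is a discretised M-estimator on each triangle of a mesh chosen by complexity regularisation (Barron 1991).

A second estimator $\check g$ runs in polynomial time. It is an instance of the specialists algorithm of Freund et al. (1997), which Chatterjee and Goswami (2023) applied to rectangles. Let $q:=\lceil\sqrt n/\sigma\rceil$. Consider all pairs $(T,c)$ of a triangle $T$ with vertices in $\mathcal X^*$ and a value $c\in\{0,1/q,\dots,1\}$.

- Give every pair the weight one.
- For $i=1,\dots,n$:
  - normalise the weights of the pairs with $x_i\in T$, and let $\pi_i$ be the resulting law of $c$;
  - put $\check g(x_i):=\int c\,\pi_i(dc)$;
  - multiply the weight of each such pair by $e^{-\rho(Y_i-c)}\big/\int e^{-\rho(Y_i-c')}\pi_i(dc')$.

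This takes $O(n^4q)$ operations. Neither the running time nor the constants below are optimised.

## 3 Error analysis

### 3.1 Few anchors suffice

Let $\Omega\subset\mathbb R^2$ be open. A *pocket* of $\Omega$ is a connected component of $\Omega\cap H$, where $H$ is an open half-plane.

**Lemma 3.1.** For every finite $X\subset\Omega$ and every $N>0$ there is a set $P\subset X$ with $|P|\lesssim|X|/N$ which meets every pocket containing at least $N$ points of $X$.

We use two classical theorems.

- *Hanani–Tutte* (Tutte 1970). A graph is planar if it has a drawing in which any two edges without a common end point cross an even number of times.
- *Haussler and Welzl (1987).* For a class of sets of VC dimension at most $d$, every finite set $S$ has a subset of size at most $C(d,\epsilon)$ which meets each member of the class containing at least $\epsilon|S|$ points of $S$.

Pyrga and Ray (2008) showed that planarity yields nets of linear size. Step 1 below adapts an argument of Buzaglo, Pinchasi and Rote (2013), and Step 2 is the thinning argument of Clarkson and Shor (1989).

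*Proof. Step 1.* For $Z\subset X$ let $G_Z$ be the graph on $Z$ whose edges are the two-point sets of the form $C\cap Z$, with $C$ a pocket. We show that $G_Z$ is planar. Draw each edge as a polygonal arc in a corresponding pocket, with all arcs in general position.

Let $\gamma\subset C\subset H$ and $\gamma'\subset C'\subset H'$ be edges without a common end point. The end points of $\gamma$ are not in $C'$, and $\gamma\subset\Omega$. Hence every maximal open subarc $\alpha$ of $\gamma$ inside $C'$ has both ends on $\partial H'$. Close $\alpha$ by the segment between its ends. The resulting closed polygon lies in $H$, and its closing segment lies in $\partial H'$. Likewise, a maximal subarc $\alpha'$ of $\gamma'$ inside $C$ gives a closed polygon in $H'$ with closing segment in $\partial H$.

Since the half-planes are open, neither closing segment meets the other polygon. Two closed polygons cross an even number of times, and so $\alpha$ and $\alpha'$ do. Every crossing of $\gamma$ and $\gamma'$ belongs to exactly one such pair of subarcs. By Hanani–Tutte, $G_Z$ is planar.

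In particular, $G_Z$ has at most $3|Z|$ edges. It is never the complete graph on five points, so the pockets have VC dimension at most four on $X$.

*Step 2.* Fix an integer $M\ge1$. Let $\mathcal S$ be the family of traces $S=C\cap X$ of pockets with $M\le|S|<2M$. Call two points *linked* if they lie in a common $S\in\mathcal S$.

Keep each point of a set $Z\subset X$ independently with probability $p=1/(2M)$. A linked pair becomes an edge of the graph of the thinned set with probability at least $p^2(1-p)^{2M-1}\ge p^2/e$. The expected number of edges is at most $3p|Z|$. So $Z$ has at most $6eM|Z|$ linked pairs, and some point of $Z$ is linked to at most $33M$ others in $Z$.

Removing such points successively, we order $X$ so that every $z$ is linked to at most $33M$ later points. Let $W(z)$ consist of these points and $z$. Then $|W(z)|\le34M$.

*Step 3.* Choose a maximal family $S_1,\dots,S_J\in\mathcal S$ with pairwise intersections of size at most $M/2500$. Call $z\in S_j$ *early* in $S_j$ if $|S_j\cap W(z)|\ge M/2$. The first $\lceil M/2\rceil$ points of $S_j$ are early. If $z$ were early in 70 of the sets, then
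$$|W(z)|\ge35M-\binom{70}2\frac M{2500}>34M,$$
which is impossible. Double counting gives $J\le140|X|/M$.

By maximality, every $S\in\mathcal S$ contains at least $|S_j|/5000$ points of some $S_j$. Haussler–Welzl, applied to each $S_j$, yields $O(|X|/M)$ points which meet every $S\in\mathcal S$. Take the union of these sets over $M=2^i\lceil N\rceil$, $i\ge0$. ∎

### 3.2 Tightening level lines

Let $P^*$ be a finite set, not contained in a line and disjoint from $\mathcal X$, and fix $\kappa\in(0,1)$. A point $x\in\mathcal X$ is *anchored against* a simple closed polygon $\gamma$ if, for every unit vector $\nu$, some polygonal path from $x$ to $P^*$ avoids $\gamma$ and lies in the convex cone
$$K(x,\nu):=\{z:\langle z-x,\nu\rangle\ge\kappa|z-x|\}.$$

**Lemma 3.2.** Let $\gamma_1,\dots,\gamma_J$ be pairwise disjoint simple closed polygons. For each $j$ let $X_j\subset\mathcal X$ consist of points anchored against $\gamma_j$, at least one of them inside $\gamma_j$. Then $P^*$ has a triangulation in which, for every $j$, no closed triangle contains two points of $X_j$ from different sides of $\gamma_j$.

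The proof uses Birkhoff's curve shortening. For related constructions with shortest homotopic paths see Hershberger and Snoeyink (1994).

*Proof.* Call a system $(\gamma_j')$ of pairwise disjoint simple closed polygons *admissible* if every $x\in X_j$ is anchored against $\gamma_j'$ and lies inside $\gamma_j'$ exactly when it lies inside $\gamma_j$.

*Step 1: straightening in a disc.* Take an admissible system and a closed disc $D$ disjoint from $P^*$, whose boundary meets the polygons transversally and not in vertices. No polygon is contained in $D$, since each encloses an anchored point and hence a point of $P^*$. Replace every arc of the system inside $D$ by its chord. We show that the result is admissible.

The end points of disjoint arcs in $D$ do not alternate on $\partial D$. The chords are therefore disjoint, and we again have disjoint simple closed polygons. Points outside the interior of $D$ keep their sides.

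Consider an anchoring path of $x\in X_j$. An excursion of this path through $D$ avoids the arcs of $\gamma_j'$, so its chord avoids their chords. Replace each excursion by its chord. By convexity the path stays in its cone. This settles the case $x\notin\operatorname{int}D$.

If $x\in\operatorname{int}D$, let $Z$ be the set of points at which its anchoring paths first reach $\partial D$. Any two of them are connected in $D\setminus\gamma_j'$. So $Z$ lies strictly on one side of each chord of $\gamma_j'$. For every $\nu$, some $z\in Z$ satisfies $\langle z-x,\nu\rangle\ge\kappa\operatorname{dist}(x,\partial D)$. Consequently
$$\{z:|z-x|<\kappa\operatorname{dist}(x,\partial D)\}\subset\operatorname{conv}Z,\tag{2}$$
and $\operatorname{conv}Z$ avoids the new $j$-th polygon. Replace the initial piece of each anchoring path by a segment. Then $x$ is again anchored, and it lies on the same side as $Z$, which has not changed sides.

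*Step 2: passing to a limit.* Take admissible systems $(\gamma_j^{(l)})$, $l\ge1$, whose total length tends to the infimum. Straightening does not increase length. Choose $\beta>0$ such that the closed discs of radius $2\beta$ about the design points are disjoint and avoid $P^*$. Straighten in suitable concentric discs of radius between $\beta$ and $2\beta$. By (2), we may then assume that $\gamma_j^{(l)}$ has distance at least $\kappa\beta$ from $X_j$.

Parametrise the polygons on $\mathbb R/\mathbb Z$ with constant speed. Their lengths are bounded, and each encloses a fixed disc of radius $\kappa\beta$. Along a subsequence the lengths tend to limits $L_j>0$, and the polygons converge uniformly to $L_j$-Lipschitz closed curves $\gamma_j^*$. These avoid $X_j$. Their winding numbers about the points of $X_j$ have the same parities as those of $\gamma_j$.

Suppose $\gamma_j^*(s)\notin P^*$. For a short interval $[s_1,s_2]$ around $s$ and large $l$, the arc $\gamma_j^{(l)}([s_1,s_2])$ lies in a disc as in Step 1. By the triangle inequality, straightening there saves at least the difference between the length of this arc and the distance of its end points. The saving must tend to zero. Thus
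$$|\gamma_j^*(s_2)-\gamma_j^*(s_1)|=L_j(s_2-s_1),$$
and $\gamma_j^*$ is affine with speed $L_j$ on $[s_1,s_2]$. Outside $P^*$, the limit curves therefore consist of open segments that join points of $P^*$ and contain none.

*Step 3.* If two distinct segments of this kind met, they would cross transversally. The approximating arcs would then intersect for large $l$, although the polygons are simple and disjoint. Hence the segments form a plane straight-line graph on $P^*$. Extend it to a triangulation.

Two points of $X_j$ in one closed triangle can be joined through its interior without meeting $\gamma_j^*$. They have the same winding number, so they lie on the same side of $\gamma_j$. ∎

### 3.3 From neighbourhoods to one mesh

**Theorem 3.3.** Let $g:\mathbb R^2\to\mathbb R$ be any function, $\mathcal U$ any field and $\tau>0$. Put
$$r_x^2:=V(x,U_x)^2+\frac\tau{N(x,U_x)},$$
and suppose that all $r_x$ are finite. Then there are a mesh of size
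$$k\lesssim\tau^{-1}\sum_{x\in\mathcal X}r_x^2$$
and numbers $c_T$ such that $|g(x)-c_T|\le4r_x$ for every triangle $T$ of the mesh and every $x\in\mathcal X\cap T$.

For the indicator of a convex set, this is close in spirit to the economic cap covering of Bárány and Larman (1988). Here nothing is assumed about $g$.

*Proof.* Let $t_x\in2^{\mathbb Z}$ satisfy $r_x\le t_x<2r_x$. Then $V(x,U_x)\le t_x$ and $N(x,U_x)\ge\tau/t_x^2$. Put
$$I_x:=[g(x)-2t_x,\,g(x)+2t_x],\qquad\Gamma_x:=\bigcup\{U_y:\ y\in\mathcal X,\ g(U_y)\subset I_x\}.$$
Say that $x$ and $y$ *conflict* if $I_x\cap I_y=\emptyset$. In that case the compact sets $\Gamma_x$ and $\Gamma_y$ are disjoint. Choose $\delta>0$ such that their distance exceeds $6\delta$ for all conflicting pairs. We write $S^\delta$ for the open $\delta$-neighbourhood of a set $S$.

*Step 1: the anchors.* A design point $x$ has *type* $(t,l)$ if $t_x=t$ and $\lfloor g(x)/t\rfloor=l$. Let $W_{t,l}$ be the union of the sets $U_x$ over all $x$ of this type, and put
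$$X_{t,l}:=\{y\in\mathcal X\cap W_{t,l}:\ t_y\ge t\}.$$
Apply Lemma 3.1 with $\Omega=W_{t,l}^\delta$, $X=X_{t,l}$ and $N=\tau/t^2$. Let $P$ be the union of the resulting sets over all types.

On $W_{t,l}$ the function $g$ takes values in $[(l-1)t,(l+2)t)$. For given $t\le t_y$, a point $y$ therefore belongs to at most three sets $X_{t,l}$. Summing over dyadic $t$ gives
$$|P|\lesssim\sum_{y\in\mathcal X}\sum_{t\le t_y}\frac{t^2}\tau\lesssim\tau^{-1}\sum_{y\in\mathcal X}r_y^2.$$

*Step 2: paths to the anchors.* Let $x\in\mathcal X$, let $H$ be a closed half-plane with $x\in\partial H$, and let $H^+\supset H$ be an open half-plane. We claim that $x$ is joined to $P$ in $\Gamma_x^\delta\cap H^+$. We use induction on $t_x$. Let $(t,l)$ be the type of $x$, and let $S$ be the set of design points joined to $x$ in $U_x\cap H$.

Suppose some $y\in S$ has $t_y\le t/2$. Since $|g(y)-g(x)|\le t$, we have $I_y\subset I_x$ and hence $\Gamma_y\subset\Gamma_x$. Go from $x$ to $y$ in $U_x\cap H$. Then apply the induction hypothesis to $y$ and the translate of $H$ whose boundary passes through $y$. This translate is contained in $H$.

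Otherwise $S\subset X_{t,l}$. The component of $W_{t,l}^\delta\cap H^+$ containing $x$ then holds at least $\tau/t^2$ points of $X_{t,l}$, so it meets $P$. Since $W_{t,l}\subset\Gamma_x$, the claim follows. The paths lie in open sets and may be taken polygonal.

Now put $\eta:=\min(\delta,\eta_0)$ and $P^*:=\{p+\eta e_j:p\in P,\ j\le3\}$. Given a unit vector $\nu$, take a path as above in
$$H^+=\{z:\langle z-x,\nu\rangle>-\eta/4\},$$
and choose $j$ with $\langle e_j,\nu\rangle\ge1/2$. Translate the path by $\eta e_j$ and prefix the segment from $x$ to $x+\eta e_j$.

The new path leads from $x$ to $P^*$ within the bounded set $\Gamma_x^{2\delta}$. After its first segment it satisfies $\langle z-x,\nu\rangle\ge\eta/4$. Hence it lies in $K(x,\nu)$ for some $\kappa>0$ independent of $x$ and $\nu$. In particular, $\mathcal X\subset\operatorname{conv}P^*$.

*Step 3: level lines.* Tile the plane by equilateral triangles of side $\delta$. For a vertex $z$, the points $x$ with $\operatorname{dist}(z,\Gamma_x)\le3\delta$ do not conflict with each other. Their intervals $I_x$ intersect pairwise and thus have a common point. Let $f(z)$ be such a point, and put $f(z)=0$ if there is no such $x$. Linear interpolation gives a compactly supported function $f$ with
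$$f(\Gamma_x^{2\delta})\subset I_x\qquad\text{for all }x\in\mathcal X.$$

For each conflicting pair $x,y$ choose a level $\lambda$ strictly between $I_x$ and $I_y$ which is not a vertex value of $f$. The set $\{f=\lambda\}$ is a finite union of disjoint simple closed polygons. A generic path from $x$ to $y$ crosses it an odd number of times, so one of these polygons separates $x$ from $y$. This polygon avoids $\Gamma_x^{2\delta}\cup\Gamma_y^{2\delta}$. By Step 2, both points are anchored against it.

*Step 4.* Any two of the chosen polygons are equal or disjoint. Apply Lemma 3.2, with $X_j$ the union of the pairs for which $\gamma_j$ was chosen. We obtain a triangulation of $P^*$ in which no closed triangle contains a conflicting pair. For each triangle $T$, the intervals $I_x$ with $x\in T$ therefore have a common point $c_T$, and $|g(x)-c_T|\le2t_x\le4r_x$.

Finally increase $\eta$ to $\eta_0$. No orientation of a triple changes. The triangulation thus remains a triangulation, and each triangle keeps its design points. It is now a mesh of size $3|P|$. ∎

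### 3.4 Total risk bound

**Theorem 3.4.** Grant Assumption 2.1. For every design, every $g:\mathbb R^2\to[0,1]$ and every field $\mathcal U$, with $b=b(\mathcal U)$ and $v=v(\mathcal U)$,
$$\mathbb E\|\hat g-g\|_n^2\lesssim A\Big\{b+\sigma^2v\log\Big(\frac ev+\frac1\sigma\Big)\Big\},\tag{3}$$
$$\mathbb E\|\check g-g\|_n^2\lesssim A(1+\sigma^{-2})\Big\{b+\sigma^2v\log\Big(en+\frac1\sigma\Big)\Big\}.\tag{4}$$

*Proof of (3).* By Ajtai et al. (1982), a set of $k$ points in general position carries at most $C^k$ crossing-free straight-line graphs, with a numerical constant $C$. This also bounds the number of triangulations of any $k$ points, since all of them stay crossing-free under a small perturbation. Hence $|\mathcal F_k|\le\binom{3n}kC^k(q_k+1)^{2k}$ and
$$\operatorname{pen}(k)\lesssim k\log\Big(\frac{3en}k+\frac1\sigma\Big).$$
The right-hand side increases on $0<k\le3n$. Put $\Lambda:=\log(e/v+1/\sigma)$. Distinguishing $k\le nv$ from $k>nv$ gives $\operatorname{pen}(k)\lesssim(k+nv)\Lambda$.

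Apply Theorem 3.3 with $\tau=\sigma^2\Lambda$, so that $\sum_xr_x^2=n(b+\tau v)$. Let $k_0$ be the size of the mesh. Clip the values $c_T$ to $[0,1]$ and round them to the grid. This gives $f_0\in\mathcal F_{k_0}$ with
$$n\|f_0-g\|_n^2+\sigma^2\operatorname{pen}(k_0)\lesssim n(b+\tau v),\tag{5}$$
because the squared rounding errors sum to at most $\sigma^2k_0$.

Write $Q(f):=\sum_i\rho(Y_i-f(x_i))$. By the definition of $\hat g$,
$$e^{n\|\hat g-g\|_n^2/\sigma^2}\le\sum_k\sum_{f\in\mathcal F_k}\exp\Big\{\frac{n\|f-g\|_n^2}{\sigma^2}+Q(f_0)-Q(f)+\operatorname{pen}(k_0)-\operatorname{pen}(k)\Big\}.$$
We have $\sum_k|\mathcal F_k|e^{-\operatorname{pen}(k)}\le1$. By independence and Assumption 2.1, the expectation of the right-hand side is therefore at most
$$\exp\{An\|f_0-g\|_n^2/\sigma^2+\operatorname{pen}(k_0)\}.$$
Jensen's inequality and (5) prove (3).

*Proof of (4).* Each update preserves the total weight, which equals the number $M\le27n^3(q+1)$ of pairs. The final weight of $(T,c)$ is thus at most $M$, that is,
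$$-\sum_{x_i\in T}\log\int e^{\rho(Y_i-c)-\rho(Y_i-c')}\,\pi_i(dc')\le\log M.$$
The law $\pi_i$ depends only on earlier observations. By Jensen's inequality and Assumption 2.1, the conditional expectation of the $i$-th term on the left is at least
$$-\frac{A(c-g(x_i))^2}{\sigma^2}-\log\int e^{-(c'-g(x_i))^2/\sigma^2}\pi_i(dc')\ \ge\ -\frac{A(c-g(x_i))^2}{\sigma^2}+\frac{(\check g(x_i)-g(x_i))^2}{1+\sigma^2}.$$
Here we used $-\log a\ge1-a$, $1-e^{-z}\ge z/(1+z)$ and $|c'-g(x_i)|\le1$. It follows that
$$\sum_{x_i\in T}\mathbb E(\check g(x_i)-g(x_i))^2\le(1+\sigma^{-2})\Big\{A\sum_{x_i\in T}(c-g(x_i))^2+\sigma^2\log M\Big\}.$$
Take the mesh of Theorem 3.3 for $\tau=\sigma^2\log(en+1/\sigma)$, with clipped and rounded values $c_T$, and sum over its triangles. Each design point is counted at most twice, and $\sigma^2\log M\lesssim\tau$. This proves (4). ∎

## 4 Asymptotic risk

### 4.1 General result

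The function $v\mapsto v\log(e/v+1/\sigma)$ increases on $(0,1]$, and $R(g)\le\sigma^2$. Thus (3) has the following consequence.

**Corollary 4.1.** Under Assumption 2.1,
$$\mathbb E\|\hat g-g\|_n^2\lesssim A\,R(g)\log\Big(\frac{e\sigma^2}{R(g)}+\frac1\sigma\Big).$$
For fixed $A$ and $\sigma$, the estimator is consistent along every sequence of designs and images with $R(g)\to0$, however slowly.

**Example 4.2.** Take the regular grid and fix $A$, $\sigma$, $L$ and $s_1,s_2>0$. Suppose that at every $x$ there is a rotation $O_x$ with
$$|g(x+O_xh)-g(x)|\le L(|h_1|^{s_1}+|h_2|^{s_2})\qquad\text{whenever }x+O_xh\in[0,1]^2.$$
No regularity of $x\mapsto O_x$ is assumed. With $1/s=1/s_1+1/s_2$, both estimators have risk $O((\log n/n)^{2s/(2s+1)})$. For $s_1,s_2\le1$ this is, up to the logarithm, the minimax rate for one known orientation.

To see this, let $t=(\log n/n)^{s/(2s+1)}$. Let $D$ be the rotated rectangle with half-sides $t^{1/s_1}$ and $t^{1/s_2}$, the larger of which we call $\bar h$. Let $B=[-a_1,a_1]\times[-a_2,a_2]$ be maximal with $x+B\subset[0,1]^2$, and take $U_x=x+(D\cap B)$. Then $b\le4L^2t^2$.

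The convolution $\mathbf 1_D*\mathbf 1_B$ is maximal at zero and is supported in a box with half-sides $a_j+2\bar h$. Integrating it gives
$$\operatorname{area}(U_x)\ge4t^{1/s}\prod_{j=1}^2(1+2\bar h/a_j)^{-1}.$$
By Minkowski's averaging argument, $U_x$ contains at least $n\operatorname{area}(U_x)/4$ grid points. Hence $v\lesssim(1+\bar h\log n)^2/(nt^{1/s})$, and Theorem 3.4 gives the rate.

The logarithm in (3) cannot be improved.

**Proposition 4.3.** There are numerical constants $c,C>0$ with the following property. Take the regular grid with $n\ge4$ and $N(0,\varsigma^2)$ errors. Let $C\log^2n/n\le v_0\le c$ and $\varsigma^2\log(1/v_0)\le1$. For every estimator there is an image which admits a field with $b=0$ and $v\le v_0$, and at which the risk is at least $c\,\varsigma^2v_0\log(1/v_0)$.

For $\varsigma\ge v_0$ this matches (3), since Assumption 2.1 holds here with $A=3$ and $\sigma=4\varsigma$.

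*Proof.* Choose $s=\lfloor nv_0/2\rfloor$ disjoint groups of $M=\lfloor1/(4v_0)\rfloor\ge4$ design points in $[1/4,3/4]^2$. Let $g$ vanish except at one point of each group, where it equals $a=\varsigma\sqrt{\log M}/2\le1$.

At these $s$ points take $U_x=\{x\}$. At the others take the unit square with tiny open discs about the $s$ points removed. Write $i'=\min(i,m+1-i)$. A closed half-plane through pixel $(i,j)$ contains a coordinate quadrant at that pixel. This quadrant holds at least $i'j'$ design points, and a fixed proportion of them lies outside the central square. Thus $1/N\lesssim1/(i'j')$, and $nv\le s+O(\log^2n)\le nv_0$.

Draw the $s$ positions independently and uniformly. Within a group, each alternative has Kullback–Leibler divergence $(\log M)/8$ from pure noise. By Fano's inequality, the alternative nearest to the estimate is wrong with probability at least $3/8$. In that case the squared error on the group is at least $a^2/2$. The Bayes risk is therefore at least $3sa^2/(16n)$. ∎

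### 4.2 Specific models

Let $\rho_0$ be 1-Lipschitz, and suppose that
$$\kappa_1u^2\le\mathbb E[\rho_0(\varepsilon_i-u)-\rho_0(\varepsilon_i)]\le\kappa_2u^2\qquad\text{for }|u|\le1,\tag{6}$$
with $\kappa_1>0$. For $\rho=\lambda\rho_0$, Hoeffding's lemma bounds the logarithm of the expectation in Assumption 2.1 by
$$\lambda(\kappa_2u^2-\kappa_1w^2)+\lambda^2(u^2+w^2).$$
With $\lambda=\kappa_1/2$, the assumption holds for $\sigma=2/\kappa_1$ and $A=1+2\kappa_2/\kappa_1$. The procedures need only a valid value of $\kappa_1$.

For quantile regression take $\rho_0(y)=y(\alpha-\mathbf 1(y<0))$. If the distribution function $F_i$ of $\varepsilon_i$ satisfies $F_i(0)=\alpha$, the middle term of (6) equals $\int_0^u(F_i(y)-\alpha)\,dy$. So (6) holds whenever the errors have densities that are uniformly bounded above and away from zero on a fixed interval around zero. The same density condition gives (6) for Huber's contrast, provided $\mathbb E\rho_0'(\varepsilon_i)=0$. No moments are needed, and the error law may vary from pixel to pixel.

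For mean regression with $\mathbb Ee^{\lambda\varepsilon_i}\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda$, take $\rho(y)=y^2/(8\varsigma^2)$. The logarithm of the expectation is at most
$$\frac{u^2-w^2}{8\varsigma^2}+\frac{(u-w)^2}{32\varsigma^2}\le\frac{3u^2-w^2}{16\varsigma^2},$$
which gives $A=3$ and $\sigma=4\varsigma$.

## 5 Volume data

CT data often come as volumes, and Definition 1.1 extends to them with half-spaces in place of half-planes. Corollary 4.1 then fails completely.

Consider the regular grid of $n=m^3$ voxels in $[0,1]^3$. Call $E\subset\mathcal X$ *free* for a class of $\{0,1\}$-valued functions if its members agree on $\mathcal X\setminus E$ and realise every pattern on $E$. Under a uniformly random pattern, each bit influences only one observation. With standard normal errors, the maximal risk of every estimator over the class is therefore at least $c|E|/n$, for a numerical constant $c>0$.

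**Theorem 5.1.**

(a) There is a class with a free set of $(1/6+o(1))n$ points whose members are constant on voxels and admit fields with $b=0$ and $v\lesssim n^{-1/3}$.

(b) For every $\epsilon>0$ and all large $m$, there is a class with a free set of at least $(1-\epsilon)n$ points whose members admit fields with $b=0$ and $v\le\epsilon$, in which every $U_x$ is convex and symmetric about $x$.

*Proof of (a).* Give voxel $(i,j,k)$ the value one if $i$ and $j$ are both even, and the value zero if both are odd. If $i+j$ is odd, give it the value one for $k\equiv0$, zero for $k\equiv1$ and a free value for $k\equiv2\pmod3$. Let $U_x$ consist of $x$ and all segments between centres of face-adjacent voxels of value $g(x)$.

A closed half-space through $x=(i,j,k)$ contains a coordinate octant at $x$. Suppose $\min(i',j',k')\ge3$, in the notation of Proposition 4.3. Within the octant, $x$ lies on or next to a vertical line of its own value. This line leads to a horizontal layer which connects all vertical lines of that value in the octant. Hence $1/N(x,U_x)\lesssim1/(i'j'k')$. The remaining $O(m^2)$ voxels have $N\ge1$, so $v\lesssim1/m$. ∎

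Part (b) is proved in the Appendix. Its neighbourhoods are long lattice segments, so these images have structure below the voxel scale. In the plane, Theorem 3.4 covers such images as well.

## 6 Appendix

### 6.1 A family of strips

The following is a two-sided variant of the constructions of Besicovitch and Nikodym. The explicit formula is adapted from Keich (1999).

**Lemma 6.1.** For $J>1$ and $\zeta>0$ there are $\delta>0$ and finitely many affine functions $f_\omega$ with the following properties. The strips $\{(s,y):0\le s-f_\omega(y)\le\delta\}$ are pairwise disjoint over $|y|\le1$. The area of their union over $1<|y|\le J$ is at most $\zeta$ times its area over $|y|\le1$.

*Proof.* Choose $\theta\in(0,1)$ with $1/\theta-1\le\zeta/2$. Put $B=2/(1-\theta)$ and $c=e^{-B}(1-\theta)$. For a large integer $M$ and $\omega\in\{0,1\}^M$ define
$$a_i=\theta\Big(\frac{2i}M-1\Big),\qquad w_i(y)=e^{-Bi/M}(1-a_iy),\qquad f_\omega=\sum_{i=1}^M\omega_i2^{-i}w_i,\qquad\delta=c\,2^{-M-1}.$$

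For $|y|\le1$ we have $(1-a_{i+1}y)/(1-a_iy)\le1+B/M$. So $w_i(y)$ is non-increasing in $i$ and at least $c$. If $\omega$ and $\omega'$ first differ at $j$, then
$$|f_\omega(y)-f_{\omega'}(y)|\ge2^{-M}w_j(y)\ge2\delta.$$
The strips are thus disjoint over $|y|\le1$ and have total area $c$ there.

Every section of the union has length at most $c/2$. The range $1<|y|\le1/\theta$ therefore contributes area at most $c\zeta/2$.

For fixed $|y|>1/\theta$ and large $M$, choose $j$ with $|a_j-1/y|\le1/M$. Then $M-j\to\infty$, and $|w_i(y)|\le|y|(2(i-j)+1)/M$ for $i>j$. Group the strips by $\omega_1,\dots,\omega_j$. This covers the section at $y$ by $2^j$ intervals of length at most $5|y|2^{-j}/M+\delta$. Their total length tends to zero as $M\to\infty$. Dominated convergence completes the proof. ∎

### 6.2 Proof of Theorem 5.1(b)

It suffices to prove the statement with $8\epsilon$ in place of $\epsilon$, for small $\epsilon$. Let $K=\lceil1/\epsilon\rceil$ and $J=2K+2$.

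*Step 1: a configuration in space.* Apply Lemma 6.1 with $\zeta=\epsilon$. Over $[-1,1]$, this family fills a proportion $\phi>0$ of a bounding rectangle. Apply the lemma again with $\zeta=\epsilon\phi$ to obtain $(f_\omega)$ and $\delta$. Rescale and shift the first family in the variable $s$ so that its bounding rectangle becomes $[0,\delta]\times[-1,1]$. Denote the result by $(\tilde f_{\tilde\omega})$ and $\tilde\delta$.

Consider the slabs
$$\{(s,y,z):\ 0\le s-f_\omega(y)-\tilde f_{\tilde\omega}(z)\le\tilde\delta\}.$$
The *core* of a slab is its part over $|y|,|z|\le1$. Its *red wings* lie over $1<|y|\le J$, $|z|\le1$. Its *blue wings* lie over $|y|\le1$, $1<|z|\le J$.

The cores are pairwise disjoint parallelepipeds. They meet no wing, and no red wing meets a blue wing. The red wings lie in the products of the $f_\omega$-strips with $[-1,1]$. By the two choices of $\zeta$, the union of the wings of either colour has at most $\epsilon$ times the volume of the cores.

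The union $F$ of cores and wings is compact and has positive volume. By Vitali's covering theorem, finitely many disjoint homothetic copies of $F$ fill the open unit cube up to volume $\epsilon$. Their cores have total volume at least $1-3\epsilon$. Shrink every core about its centre by the factor $1-\epsilon$, and let $E$ be the set of design points in the shrunken cores. For large $m$ we have $|E|\ge(1-7\epsilon)n$.

*Step 2: lattice segments.* Fix a core. Its edges towards the red and the blue wings have the form $u=(\ast,h,0)$ and $w=(\ast,0,h)$ with $h>0$. By the prime number theorem there are distinct primes $p,p'$ and integers $a,a'$, with $p\nmid a$ and $p'\nmid a'$, such that
$$u_m=(a,p,0)/m\to u,\qquad w_m=(a',0,p')/m\to w.$$
To each $x\in E$ in this core attach the red segment $x+[-K,K]u_m$ and the blue segment $x+[-K,K]w_m$. For large $m$, each segment lies in the union of the core and its wings of the same colour. The point $x$ has depth at least $K+1$ in either segment.

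Suppose the red segment of $x\in E$ meets the blue segment of $x'\in E$. This can happen only in a core to which both points belong. For some real $\lambda,\mu$ we then have
$$m(x-x')=(\lambda a+\mu a',\ \lambda p,\ \mu p')\in\mathbb Z^3.$$
So $\lambda=i/p$ and $\mu=j/p'$ with integers $i,j$, and $ia/p+ja'/p'$ is an integer. This forces $\lambda,\mu\in\mathbb Z$. The last two coordinates of $x-x'$ have modulus at most $(1-\epsilon)h$, which is less than $p/m$ and $p'/m$ for large $m$. Hence $\lambda=\mu=0$ and $x=x'$.

Red and blue segments therefore meet only at their common centre. In particular, no segment contains a second point of $E$.

*Step 3: the images.* Outside $E$, put $g=1$ on the red segments and $g=0$ elsewhere. On $E$ prescribe any pattern. For $x\in E$ let $U_x$ be its red segment if $g(x)=1$ and its blue segment if $g(x)=0$. For $x\notin E$ let $U_x=\{x\}$. Then $b=0$ and $v\le1/(K+1)+7\epsilon\le8\epsilon$. ∎
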